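# Jointly Private and Strategy-Proof Auctions: Optimal Bayesian Revenue up to a Factor Depending Only on ε

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum seller who must protect the bids needs to know how much revenue remains attainable, and which auction attains it. We study both questions under joint differential privacy, where each bidder sees only his own outcome. For every downward-closed market of single-parameter bidders with known, independent, finitely supported valuations, we define a number $H$, a maximum of conditional expectations of virtual surplus. No $\varepsilon$-jointly private, Bayesian truthful and individually rational auction earns more than $(1+e^\varepsilon)H$. A calibrated exponential mechanism, made truthful in expectation by rebates, earns arbitrarily close to $(1-e^{-\varepsilon})H$. The bounds are a factor of 6 apart at $\varepsilon=\ln2$, with no supply assumption or additive loss. We also show that, for fixed $\varepsilon$, a class of constraints admits jointly private auctions with a constant fraction of the ex-ante revenue if and only if it admits online contention resolution with constant selectability. These general constructions are not computationally efficient. For one channel with equal interference ranges, we give a polynomial-time auction that earns an $\Omega(\min\{\varepsilon,1\})$ fraction of the optimal non-private revenue. With arbitrary ranges, no constant fraction is possible for fixed $\varepsilon$.**

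## I. Introduction

Secondary spectrum is leased repeatedly to the same competitors, so whatever one auction reveals about a bid can be exploited in the next. Zhu and Shin [1] therefore asked for an auction that is differentially private, exactly strategy-proof and close to optimal in expected revenue. Their approach was to run the exponential mechanism on virtual valuations. Behind it lies a more basic question. Myerson's theorem [2] identifies the optimal auction in every single-parameter market with independent valuations. What replaces that theorem when the bids must stay private?

Three obstacles stand in the way. First, if the winners are public, privacy prevents a bidder's allocation from responding much to his own bid, which rules out most of the revenue (Section III-B). We therefore use *joint* differential privacy [3], which protects each bidder against the pooled observations of all the others. Second, the usual jointly private algorithms hide a bidder in a large supply. On a conflict graph, a single winner excludes all of his neighbors. Third, the cost of privacy varies without bound from one market to another, so the non-private optimum is not the right benchmark.

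In this paper, we identify a benchmark that is right for every market. Joint privacy imposes a simple local inequality on the distribution of the winners and their valuations. We prove a converse: every distribution satisfying that inequality with a smaller constant is generated *exactly* by a jointly private exponential mechanism. The scores of this mechanism solve a fixed-point equation, and the inequality forces them to have low sensitivity on all bid profiles.

Our contributions are as follows. All of them assume known, independent, finitely supported types and a downward-closed constraint.

- We determine the optimal $\varepsilon$-jointly private revenue of every single-parameter market within a factor $(1+e^\varepsilon)/(1-e^{-\varepsilon})$ (Theorem 1). Each of the two bounds is tight up to an absolute constant. A version with Bayesian truthfulness covers multi-parameter bidders (Theorem 2).
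- We prove that private allocation and online allocation are equivalent in the following sense. If the best online contention resolution scheme for a constraint has selectability $\alpha$, then for fixed $\varepsilon$ the fraction of the ex-ante revenue that private auctions can guarantee lies between $\Omega(\alpha/\ln(e/\alpha))$ and $O(\alpha)$ (Theorem 3).
- For one channel with interference ranges differing by a factor of up to $\Delta$, we show that for fixed $\varepsilon$ the worst-case cost of privacy lies between $\Omega(\log\Delta/\log\log\Delta)$ and $O(\log\Delta)$ as $\Delta$ grows. For equal ranges it is constant. Both upper bounds are achieved in polynomial time (Theorem 4).

Section II discusses earlier work, and Section III sets up the model. Section IV characterizes the optimal private revenue. Section V proves the equivalence with online allocation, Section VI treats spectrum markets, and Section VII concludes.

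## II. Related Work

McSherry and Talwar [4] introduced the exponential mechanism, and Huang and Kannan [5] made it exactly truthful for welfare. It was applied to spectrum revenue in [1], [6], with public winners. Joint privacy is due to Kearns *et al.* [3]. Hsu *et al.* [7] showed that it permits near-optimal matchings when supply is large, and that ordinary differential privacy does not. Later work covers convex programs [8], packing [9], securities lending [10] and online budgeted allocation [11]. These guarantees need large supply or carry an additive error. For example, [9] uses supply $\tilde O(\sqrt m/(\gamma\varepsilon))$ for $m$ resources and loses $\gamma n$. To our knowledge, no earlier result determines the optimal private revenue market by market.

Online contention resolution schemes (OCRSs) were introduced by Feldman *et al.* [12] and related to ex-ante prophet inequalities by Lee and Singla [13]. The closest work in technique is that of Aminian, Niazadeh and Nuti [14] on *stationary* OCRSs, which does not concern privacy. Our Definition 3 is a variant of their stationarity condition, with valuations attached to the winners, and Corollary 1 uses their simulate-then-replace procedure. Theorem 3 is an analogue for allocation of the equivalence between private and online learning [15], although the proofs are unrelated.

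Several tools are borrowed. Our fixed-point equation is Sinkhorn scaling [16], and our bound on its solution is similar in spirit to regularity theorems for entropic transport [17]. Randomized estimation of truthful payments comes from [18], [19], the ex-ante relaxation from [20], and entropy-regularized dynamic programming from [21]. The hexagonal partition follows [22]. Nested instances are known to be hard for online independent set [23].

## III. Problem Formulation

### A. Model

A trusted auctioneer faces bidders $1,\dots,n$. The winners must form a set in a public family $\mathcal F$, which is closed under taking subsets and contains a nonempty set. For one channel, $\mathcal F$ consists of the independent sets of the conflict graph.

The valuations $v_i$ are independent. Each lies in a finite set $V_i\subset[0,\infty)$ and has a known probability mass function $f_i>0$. Bidder $i$ submits $b_i\in V_i$ and is told only his own *outcome*, namely whether he wins and what he pays. His utility is the value he receives minus his payment. A negative payment is called a *rebate*. Revenue always means expected revenue net of rebates.

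### B. Solution Concepts

**Definition 1.** An auction is *strategy-proof* if, for all bids of the others, truthful bidding maximizes a bidder's expected utility and never gives him negative utility. It is *Bayesian strategy-proof* if both requirements hold in expectation over the auction's coins and the others' truthful bids.

We write $\mathcal{REV}^*$ for the optimal Bayesian strategy-proof revenue without privacy.

**Definition 2 (Joint Differential Privacy [3]).** Let $M_{-i}$ denote the outcomes of all bidders other than $i$. An auction is $(\varepsilon,\delta)$-*jointly private* if, for all $i$, $b_i$, $b_i'$, $b_{-i}$ and every event $E$,
$$\Pr[M_{-i}(b_i,b_{-i})\in E]\le e^\varepsilon\Pr[M_{-i}(b_i',b_{-i})\in E]+\delta .$$
When $\delta=0$ we call it $\varepsilon$-*jointly private*.

To see why the winners cannot be public, consider $n$ non-conflicting bidders with valuations uniform on $[0,1]$. If the winner set is $(\varepsilon,\delta)$-differentially private, a bidder's winning probability $y(\cdot)$ satisfies $y(1)-y(0)\le\varepsilon+\delta$. His expected payment is at most $\int t(1-t)\,dy(t)\le(\varepsilon+\delta)/4$, whereas $\mathcal{REV}^*=n/4$. In particular, the bound $\mathcal{REV}^*/12-O(\ln n)$ stated in [1, Theorem 6] cannot hold for expected revenue when $\varepsilon+\delta<1/12$.

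Let $R_i$ be the least concave function on $[0,1]$ lying above $(0,0)$ and the points $(\Pr[v_i\ge a],\,a\Pr[v_i\ge a])$ for $a\in V_i$. The *(ironed) virtual valuation*
$$\phi_i(a)=\frac{R_i(\Pr[v_i\ge a])-R_i(\Pr[v_i>a])}{f_i(a)}$$
is nondecreasing in $a$. Let $a^+$ denote the successor of $a$ in $V_i$.

**Fact 1 ([2], [24]).**

1. *If a Bayesian strategy-proof auction serves bidder $i$ with probability $y(v_i)$, his expected payment is at most $\mathbf E[\phi_i(v_i)y(v_i)]\le R_i(\mathbf E[y(v_i)])$.*
2. *If $y(a)$ is a nondecreasing function of $\phi_i(a)$, the payment rule*
$$p(b)=b\,y(b)-\sum_{a<b}(a^+-a)\,y(a)\tag{1}$$
*is truthful, satisfies $0\le p(b)\le b\,y(b)$, and has mean $\mathbf E[\phi_i(v_i)y(v_i)]$.*
3. *For every $x\in[0,1]$, some random price in $V_i\cup\{\infty\}$ is accepted with probability $x$ and yields expected payment $R_i(x)$.*

## IV. Near Optimal Jointly Private Mechanism

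### A. Records and Conditional Virtual Surplus

A *record* is a set $T$ of entries $(i,a)$, with $a\in V_i$, whose bidders are distinct and form a member of $\mathcal F$. We write $T+(i,a)$ only when $T$ does not involve $i$. Functions on records are taken to be zero on infeasible sets. Put
$$f(T)=\prod_{(i,a)\in T}f_i(a),\qquad \phi(T)=\sum_{(i,a)\in T}\phi_i(a).$$
We write $T\sim v$ if $v_i=a$ for every $(i,a)\in T$. The *record law* of an auction is the distribution of $\{(i,v_i): i\text{ wins}\}$ under truthful bidding.

A nonempty family $D$ of records is *closed* if it is closed under taking subsets. Let $\nu_D$ be the distribution on $D$ proportional to $f$. Our benchmark is
$$H=\max_{D\text{ closed}}\ \mathbf E_{T\sim\nu_D}[\phi(T)].\tag{2}$$
In words, sample each bidder with probability $1/2$, condition on the sampled entries forming a record in $D$, and take the expected virtual surplus. Myerson's revenue is an expected maximum of virtual surplus, while $H$ is a maximum of conditional expectations.

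**Theorem 1.** *For every market as in Section III-A and every $\varepsilon>0$:*

*(a) Every $\varepsilon$-jointly private, Bayesian strategy-proof auction has revenue at most $(1+e^\varepsilon)H$.*

*(b) For every $\eta\in(0,1)$, some $\varepsilon$-jointly private, strategy-proof auction with rebates has revenue $(1-\eta)(1-e^{-\varepsilon})H$.*

*(c) Some $\varepsilon$-jointly private, Bayesian strategy-proof auction without rebates has revenue $(1-e^{-\varepsilon})H$.*

The proof passes through the following condition.

**Definition 3.** A law $\nu$ on records is $\kappa$-*bounded* if, for all $T$, $i$ and $a$,
$$\nu(T+(i,a))\le\kappa f_i(a)\,\nu(T).$$

The *thinning* $\nu^\theta$ is obtained by drawing a record from $\nu$ and keeping each entry independently with probability $\theta$. Thinning multiplies the expected virtual surplus by $\theta$.

**Lemma 1.** *Let $0<\theta<1$.*

*(a) If $\nu$ is $\kappa$-bounded, then $\nu^\theta$ is $\theta\kappa$-bounded.*

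*(b) If $\nu$ is the record law of an $\varepsilon$-jointly private auction, then $\nu^\theta$ is $\frac{\theta e^\varepsilon}{1-\theta}$-bounded.*

*Proof.* Fix $T$, $i$ and $a$. Let $U$ range over records not involving $i$, and let $c(U)$ be the probability that thinning $U$ gives $T$. Then
$$\nu^\theta(T+(i,a))=\theta\sum_U c(U)\,\nu(U+(i,a)),\tag{3}$$
$$\nu^\theta(T)=\sum_U c(U)\Big(\nu(U)+(1-\theta)\sum_b\nu(U+(i,b))\Big).\tag{4}$$
Part (a) follows by dropping the inner sum in (4).

For (b), let $\nu_{-i}(U)=\nu(U)+\sum_b\nu(U+(i,b))$ be the probability that the other winners' entries form $U$. For fixed $v_{-i}$, this event is determined by $M_{-i}$. Apply Definition 2 with $b_i=a$, and average over $b_i'\sim f_i$ and over $v_{-i}$. By independence,
$$\nu(U+(i,a))\le f_i(a)\Pr[\text{the others' entries form }U\mid v_i=a]\le e^\varepsilon f_i(a)\,\nu_{-i}(U).$$
Substitute this into (3), and note that (4) is at least $(1-\theta)\sum_Uc(U)\nu_{-i}(U)$. ∎

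Call a function $g$ on records *monotone* if $g(T+(i,a))\le g(T+(i,b))$ whenever $\phi_i(a)\le\phi_i(b)$. A family of records is monotone if its indicator function is.

**Lemma 2.** *The maximum of $\mathbf E_\nu[\phi(T)]$ over $1$-bounded laws $\nu$ equals $H$. It is attained by $\nu_D$ for some monotone closed family $D$.*

*Proof.* Write $\nu=fg$. The law is $1$-bounded exactly when $g(T+(i,a))\le g(T)$ for all $T,i,a$. Thus every $\nu_D$ is $1$-bounded. Conversely, for a $1$-bounded law the nonempty level sets $\{g>s\}$ are closed. The identity $g=\int_0^\infty\mathbf 1[g>s]\,ds$ then writes $\nu$ as a mixture of laws $\nu_D$. This proves the first claim. For the second, it suffices to make an optimal $g$ monotone.

Fix $i$. Divide $[0,1)$ into consecutive intervals $I_c$ of length $\Pr[\phi_i(v_i)=c]$, in increasing order of $c$. For $h:V_i\to[0,\infty)$, let $h^*(a)$ be the average over $I_{\phi_i(a)}$ of the quantile function of $h(v_i)$. Then $h^*$ is a nondecreasing function of $\phi_i$, and:

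1. $\mathbf E[h^*]=\mathbf E[h]$;
2. $\max h^*\le\max h$;
3. $h_1\le h_2$ implies $h_1^*\le h_2^*$;
4. $\mathbf E[\phi_ih^*]\ge\mathbf E[\phi_ih]$, by the rearrangement inequality.

For each $T$ not involving $i$, replace $h=g(T+(i,\cdot))$ by $h^*$. By property 1, the total mass and the other bidders' virtual surplus are unchanged. By property 4, the objective does not decrease. Property 2 preserves feasibility and the constraints for inserting $i$. Property 3 preserves the constraints for inserting any other bidder, as well as monotonicity in any bidder already processed. Processing all bidders in turn makes $g$ monotone. ∎

### B. Design Details

Given weights $w\ge0$ on records with $w(\emptyset)=1$, consider the exponential mechanism
$$\Pr[T\mid v]=\frac{w(T)\,\mathbf 1[T\sim v]}{Z_w(v)},\qquad Z_w(v)=\sum_{U\sim v}w(U).\tag{5}$$
We will use weights satisfying
$$w(T+(i,a))\le\lambda\,w(T)\quad\text{for all }T,i,a.\tag{6}$$
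Let $Z_w^{-i}(v_{-i})$ be the part of $Z_w(v)$ coming from records not involving $i$. Then (6) gives
$$Z_w^{-i}(v_{-i})\le Z_w(v)\le(1+\lambda)\,Z_w^{-i}(v_{-i}).\tag{7}$$

To generate a target law $\nu$, it is natural to try $w\propto\nu/f$. This fails in general, because the normalizer depends on $v$ and distorts the law. The next lemma, which is the main step, removes the distortion exactly while keeping $\lambda$ independent of the market.

**Lemma 3 (Calibration).** *Let $\nu$ be $\kappa$-bounded with $0<\kappa<1$, and put $\lambda=\kappa/(1-\kappa)$. There are weights satisfying (6) for which the record law of (5) is exactly $\nu$. If $\nu/f$ is monotone, the weights can be chosen monotone.*

*Proof.* Put $g=\nu/f$. We have $g(\emptyset)>0$, since otherwise boundedness would force $\nu\equiv0$. Let $C$ be the set of all $w\ge0$ that satisfy $w(\emptyset)=1$ and (6). It is nonempty and convex, and it is compact because $w(T)\le\lambda^{|T|}$. For $w\in C$, define
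$$G_w(T)=\mathbf E\big[1/Z_w(v)\ \big|\ T\sim v\big]>0.$$
The record law of (5) is $f\,w\,G_w$.

By independence, $v_{-i}$ has the same distribution given $T\sim v$ as given $T+(i,a)\sim v$. Hence (7) yields
$$G_w(T+(i,a))\ \ge\ \frac{\mathbf E[1/Z_w^{-i}(v_{-i})\mid T\sim v]}{1+\lambda}\ \ge\ \frac{G_w(T)}{1+\lambda}.$$
Set $\tilde w=g/G_w$. Since $g(T+(i,a))\le\kappa g(T)$,
$$\tilde w(T+(i,a))\le\kappa(1+\lambda)\,\tilde w(T)=\lambda\,\tilde w(T).$$
Therefore $w\mapsto\tilde w/\tilde w(\emptyset)$ maps $C$ continuously into itself, and by Brouwer's theorem it has a fixed point $w$. The record law of that point is $fwG_w=\nu/\tilde w(\emptyset)$. Both it and $\nu$ have total mass one, so they are equal.

Now suppose that $g$ is monotone. If $w$ is monotone, then $Z_w(v)$ is a nondecreasing function of each $\phi_i(v_i)$. Hence $1/G_w$ is monotone, and so is $\tilde w$. The same argument therefore applies within the monotone members of $C$, which form a nonempty compact convex set. ∎

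Let $\kappa=1-e^{-\varepsilon}$, so that $1+\lambda=e^\varepsilon$. Take $D$ from Lemma 2 and put $\nu=\nu_D^\kappa$. This law is $\kappa$-bounded by Lemma 1(a), and its expected virtual surplus is $\kappa H$. Moreover,
$$\frac{\nu(T)}{f(T)}\ \propto\ \kappa^{|T|}\sum_U(1-\kappa)^{|U|}f(U)\,\mathbf 1[T\cup U\in D],$$
where $U$ ranges over records sharing no bidder with $T$. So $\nu/f$ is monotone. Let $w$ be monotone weights given by Lemma 3. They depend only on public information.

The auction runs as follows.

1. Mark each bidder as a *probe* independently with probability $\eta$. For a probe, draw a fresh $u_i\sim f_i$. For every other bidder, set $u_i=b_i$.
2. Draw $T$ from (5) with input $u$.
3. Each non-probe in $T$ wins and pays $b_i$.
4. Each probe in $T$ with $u_i<b_i$ receives the rebate
$$\frac{1-\eta}{\eta}\cdot\frac{u_i^+-u_i}{f_i(u_i)}.$$

Probes never win, and there are no other payments.

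### C. Analysis of the Mechanism

*1) Joint Differential Privacy*

**Lemma 4.** *Under (6), mechanism (5) is $2\ln(1+\lambda)$-jointly private. If $w$ is monotone, it is $\ln(1+\lambda)$-jointly private.*

*Proof.* Fix $v_{-i}$ and a record $T$ that is consistent with it and does not involve $i$. When $v_i=a$, the others' entries form $T$ with probability
$$\frac{w(T)+w(T+(i,a))}{Z_w(a,v_{-i})}.$$
By (6) and (7), changing $a$ changes the numerator and the denominator by a factor of at most $1+\lambda$ each. If $w$ is monotone, they move in the same direction, so the quotient changes by a factor of at most $1+\lambda$. ∎

Fix the coins of Step 1 and the bids $b_{-i}$. Changing $b_i$ changes at most $u_i$. The others' outcomes, including their payments, are functions of their entries in $T$. By Lemma 4, and after averaging over the coins, the auction is $\varepsilon$-jointly private.

*2) Strategy-proofness*

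Fix $b_{-i}$, and let $y(a)$ be the probability that $T$ involves $i$ given $u_i=a$. It is an average of the quantities $1-Z_w^{-i}(u_{-i})/Z_w(a,u_{-i})$, so it is a nondecreasing function of $\phi_i(a)$. A bid $b$ wins with probability $(1-\eta)y(b)$, and its expected payment is
$$(1-\eta)\,b\,y(b)-\eta\sum_{a<b}f_i(a)\,y(a)\,\frac{1-\eta}{\eta}\cdot\frac{a^+-a}{f_i(a)}.$$
This is rule (1) for the allocation $(1-\eta)y$, so truthful bidding is optimal. The realized utility of a truthful bidder is either zero or a rebate.

*3) Revenue*

*Proof of Theorem 1.* (a) Let $\mu$ be the record law of the given auction and put $\theta=1/(1+e^\varepsilon)$. By Lemma 1(b), $\mu^\theta$ is $1$-bounded. By Fact 1 and Lemma 2, the revenue is at most
$$\mathbf E_\mu[\phi(T)]=\theta^{-1}\,\mathbf E_{\mu^\theta}[\phi(T)]\le(1+e^\varepsilon)H.$$

(b) Under truthful bidding, $u$ follows the prior, so $T$ has law $\nu$. By Fact 1, the revenue is $(1-\eta)\mathbf E_\nu[\phi(T)]=(1-\eta)\kappa H$.

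(c) Run (5) directly on the bids. Let $y_i$ be bidder $i$'s winning probability averaged over the others' valuations, and let $p_i$ be given by (1). Charge a winner $p_i(b_i)/y_i(b_i)\in[0,b_i]$. This charge depends only on his own bid, so Lemma 4 gives privacy. Fact 1 gives the remaining claims. ∎

### D. Consequences and Extensions

*1) Posted Prices*

**Corollary 1.** *A randomized sequential posted-price mechanism, not necessarily private, earns $H$ under every fixed arrival order without knowing that order. It therefore earns at least a $1/(1+e^\varepsilon)$ fraction of the revenue of every auction in Theorem 1(a).*

*Proof.* Take $D$ from Lemma 2 and start with a simulated record drawn from $\nu_D$. When $i$ arrives, delete his entry, if any, leaving $U$. Let $E=\{a:U+(i,a)\in D\}$, which is an upper set of $V_i$, and let $q=\Pr[v_i\in E]$. If $q>0$, offer the price $\min E$ with probability $1/(1+q)$. If he buys, insert $(i,a)$, with $a$ drawn from $f_i$ conditioned on $E$.

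This step resamples the entry of $i$ from its conditional law under $\nu_D$, so it preserves $\nu_D$. The actual buyers always belong to the current record and are therefore feasible. By Fact 1, the expected payment at each step is the expected virtual valuation of the inserted entry. These sum to $H$. ∎

*2) Dependence on ε*

Call a market *two-point* if $v_i=r_i$ with probability $x_i$, and $v_i=0$ otherwise. Then $\phi_i(r_i)=r_i$ and $\phi_i(0)\le0$. Delete the zero entries from an optimal $1$-bounded law. Summing Definition 3 over the deleted entries gives a law $\mu$ on $\mathcal F$ with
$$\mu(S+i)\le x_i\,\mu(S)\quad(i\notin S),\qquad H\le\mathbf E_\mu\Big[\sum_{i\in S}r_i\Big].\tag{8}$$

The factor $1+e^\varepsilon$ has the right order. Take $N$ groups of $k$ bidders, with conflicts exactly between different groups, and let $r_i=1$ and $x_i=1/k$. By (8), $H\le1+\sum_{S\ne\emptyset}\sum_{i\notin S}\mu(S+i)\le2$. Choose a group with probability proportional to $e^{\varepsilon j}$, where $j$ is its number of positive bids, and sell to those bidders at price 1. This auction is strategy-proof and $\varepsilon$-jointly private. As $N\to\infty$ its revenue tends to $ke^\varepsilon/(k-1+e^\varepsilon)$, which tends to $e^\varepsilon$ as $k\to\infty$.

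The factor $1-e^{-\varepsilon}$ also has the right order. Take a clique with $r_i=1$ and $x_i=1/n$, where $n\ge2m+2$ and $m=\lfloor1/\varepsilon\rfloor$. Here $H\ge1/2$. For an $\varepsilon$-jointly private auction, let $y_k$ be the average winning probability of a positive bidder when exactly $k$ bidders are positive. Feasibility gives $y_k\le1/k$, and privacy gives $y_k\le e^\varepsilon y_{k+1}$. Hence $y_k\le e/(m+1)\le e\varepsilon$ for every $k\ge1$. The revenue is at most the welfare, which is at most $\min\{e\varepsilon,1\}$.

*3) Several Channels and General Valuations*

Now let each bidder have a type from a finite set, drawn independently of the others. His type assigns a value to each of finitely many bundles, and receiving nothing has value zero. Assume that an allocation stays feasible when a bidder is dropped. A record now has entries $(i,a,z)$, where $z$ is a nonempty bundle. For a function $h$ on records, read $h(T+(i,a))$ as $\sum_zh(T\cup\{(i,a,z)\})$.

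A record law determines the probability that each type receives each bundle. Let $L$ be the maximum revenue over $1$-bounded laws together with payments, depending on a bidder's own report, that make these probabilities Bayesian strategy-proof. This is a finite linear program.

**Theorem 2.** *In this model, the optimal $\varepsilon$-jointly private, Bayesian strategy-proof revenue lies between $(1-e^{-\varepsilon/2})L$ and $(1+e^\varepsilon)L$.*

*Proof.* Lemma 1 and the parts of Lemmas 3 and 4 that do not concern monotonicity hold with the same proofs. The only point to note is that $G_w$ does not depend on the bundles, so its lower bound applies to each $z$ separately.

Thinning by $\theta$ and multiplying the payments by $\theta$ multiplies all expected utilities and the revenue by $\theta$. Lemma 1(b) with $\theta=1/(1+e^\varepsilon)$ gives the upper bound. For the lower bound, thin an optimal solution by $\kappa=1-e^{-\varepsilon/2}$ and apply Lemmas 3 and 4, where $(1+\lambda)^2=e^\varepsilon$. ∎

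## V. COPA: A Calibrated Online-to-Private Auction

We return to single-parameter bidders and ask which constraints admit good private auctions for all priors.

### A. Design Rationale

Let $P$ be the convex hull of the indicator vectors of $\mathcal F$. The *ex-ante revenue* is $\mathcal{EA}=\max_{x\in P}\sum_iR_i(x_i)$. By Fact 1, $\mathcal{EA}\ge\mathcal{REV}^*$.

In the associated online problem, we are given $x\in P$, rewards $r\ge0$ and an arrival order $\sigma$. Each $i$ turns out on arrival to be *active*, independently with probability $x_i$. An algorithm irrevocably accepts a feasible set of active elements. Let $\mathrm{ALG}(x,r,\sigma)$ be its optimal expected reward, and put
$$\alpha=\inf_{x,r,\sigma:\ \langle r,x\rangle>0}\frac{\mathrm{ALG}(x,r,\sigma)}{\langle r,x\rangle}\ \ge\ \frac1n.$$
By duality [13], $\alpha$ is the best selectability of an OCRS for $\mathcal F$ when the order is known in advance.

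**Theorem 3.** *Let $\mathcal F$ be downward-closed and $\varepsilon>0$, and consider independent, finitely supported priors.*

*(a) For every such prior, the auction COPA below is $\varepsilon$-jointly private and strategy-proof, uses no rebates, and earns at least*
$$\frac{(1-e^{-\varepsilon})\,\alpha}{2e\ln(2e/\alpha)}\ \mathcal{EA}.$$

*(b) If for every such prior some $(\varepsilon,\delta)$-jointly private, Bayesian strategy-proof auction earns at least $\beta\,\mathcal{EA}$, then $\beta\le e^\varepsilon\alpha+\delta$.*

Matroids, matchings and knapsacks have $\alpha=\Omega(1)$ [12]. For all of them, pure joint privacy thus retains an $\Omega(\min\{\varepsilon,1\})$ fraction of Myerson's revenue. The two parts together also turn any guarantee $\beta$ under approximate privacy with $\delta\le\beta/2$ into a guarantee $\Omega_\varepsilon(\beta/\ln(e/\beta))$ under pure privacy.

An online algorithm need not be private, since its later decisions can expose its earlier ones. COPA uses online allocation only to construct a bounded law, which it then implements through Lemma 3.

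### B. Design Details

*Phase 1: Prices.* Let $x$ attain $\mathcal{EA}$, and discard the bidders with $R_i(x_i)=0$. Draw the prices of Fact 1 independently. Call $i$ active if his bid is at least his price. Given that he is active, his expected price is $r_i=R_i(x_i)/x_i$, and $\langle r,x\rangle=\mathcal{EA}$. Renumber the bidders so that $0<r_1\le\dots\le r_n$.

*Phase 2: Target Law.* Put $J_n\equiv0$. For $k=n,\dots,1$ and feasible $S\subseteq[k-1]$, define
$$J_{k-1}(S)=r_k\ln\Big(e^{J_k(S)/r_k}+e\,x_k\,e^{J_k(S+k)/r_k}\Big),\tag{9}$$
where the second term is omitted if $S+k\notin\mathcal F$. Build a random set by scanning $k=1,\dots,n$. At step $k$, skip or add $k$ with probabilities proportional to the first and second terms inside the logarithm. Let $\mu$ be the law of the final set. No bids are used in this phase.

*Phase 3: Winner Determination.* Regard the activity bits as valuations in $\{0,1\}$, and regard each set as a record whose entries all have value 1. Let $\kappa=1-e^{-\varepsilon}$. Apply Lemma 3 to $\mu^{\kappa/e}$ and run (5) on the bits.

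*Phase 4: Payment.* Each winner pays his price.

### C. Analysis of COPA

*1) Revenue*

**Lemma 5.** *The law $\mu$ is $e$-bounded, and*
$$W:=\mathbf E_\mu\Big[\sum_{i\in S}r_i\Big]\ \ge\ \frac{\alpha\,\langle r,x\rangle}{2\ln(2e/\alpha)}.$$

*Proof.* By backward induction and downward closure, each $J_k$ is nonincreasing under inclusion. Write $S_k=S\cap[k]$. Multiplying the step probabilities gives, for feasible $S$,
$$\mu(S)=\prod_{i\in S}(ex_i)\cdot\exp\Big(-\frac{J_0(\emptyset)}{r_1}+\sum_{k=1}^{n-1}\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big)J_k(S_k)\Big).$$
The coefficients in the sum are nonnegative because the rewards are sorted. Hence $\mu(S+i)\le ex_i\,\mu(S)$.

Let $\psi_k(q)=q\ln(ex_k/q)-(1-q)\ln(1-q)$. The variational formula for log-sum-exp rewrites (9) as
$$J_{k-1}(S)=\max_{0\le q\le1}\big\{r_k\psi_k(q)+qJ_k(S+k)+(1-q)J_k(S)\big\},\tag{10}$$
where $q=0$ is forced if $S+k\notin\mathcal F$. The maximizer is the probability $q_k$ of adding $k$ in Phase 2.

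The optimal online value for the order $1,\dots,n$ obeys the same recursion, with $q$ in place of $\psi_k(q)$ and the restriction $q\le x_k$. Since $\psi_k(q)\ge q$ on $[0,x_k]$, backward induction gives $J_0(\emptyset)\ge\alpha\langle r,x\rangle$.

On the other hand, for every $t>0$, the inequalities $-(1-q)\ln(1-q)\le q$ and $\ln s\le s-1$ give
$$\psi_k(q)\le q\ln(e/t)+t\,x_k.$$
Unrolling (10) along Phase 2,
$$J_0(\emptyset)=\sum_kr_k\,\mathbf E[\psi_k(q_k)]\le W\ln(e/t)+t\,\langle r,x\rangle.$$
Taking $t=\alpha/2$ completes the proof. ∎

By Lemma 1(a), $\mu^{\kappa/e}$ is $\kappa$-bounded, so Phase 3 is well defined and the winners have this law. They depend on the prices only through the bits. The revenue is therefore $\kappa W/e$, which gives the bound in Theorem 3(a).

*2) Strategy-proofness and Privacy*

A bid only decides whether its owner enters a lottery for the right to buy at a price that he cannot influence. Truthful bidding is therefore optimal and never gives negative utility.

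The target law vanishes on records with a zero entry, so the weights can be chosen monotone. For fixed prices, Lemma 4 gives $\varepsilon$-joint privacy, and averaging over the prices preserves it. This proves Theorem 3(a).

*3) The Converse*

*Proof of Theorem 3(b).* Fix $x,r,\sigma$ and consider the corresponding two-point market, for which $\mathcal{EA}\ge\langle r,x\rangle$. Let $S$ be the set of winners with positive valuation in the given auction. Revenue is at most welfare, so
$$\sum_ir_i\Pr[i\in S]\ge\beta\,\langle r,x\rangle.$$

Fix $i$ with $r_ix_i>0$. Let $K$ be the part of $S$ that precedes $i$ in $\sigma$, and put $q(K)=\Pr[i\in S\mid K]$. Let $B$ be the event $q(K)>e^\varepsilon x_i$. Averaging Definition 2 as in Lemma 1(b) gives
$$\Pr[i\in S,\ B]\le x_i\Pr[B\mid v_i=r_i]\le x_i\big(e^\varepsilon\Pr[B]+\delta\big).$$
Thus $\mathbf E[(q(K)-e^\varepsilon x_i)_+]\le\delta x_i$, and so
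$$\mathbf E[\min\{q(K),x_i\}]\ge e^{-\varepsilon}\big(\Pr[i\in S]-\delta x_i\big).$$

An online algorithm can simulate $S$ one element at a time. When $i$ arrives, it adds $i$ to the simulated set with probability $q(K)$. It couples this choice with the activity of $i$ so that both occur with probability $\min\{q(K),x_i\}$, and it accepts $i$ when both occur. The accepted set is contained in a sample of $S$, so it is feasible. Hence
$$\mathrm{ALG}(x,r,\sigma)\ge e^{-\varepsilon}(\beta-\delta)\,\langle r,x\rangle.$$
Taking the infimum over $x,r,\sigma$ proves the claim. ∎

## VI. Results for Spectrum Markets

Suppose that there is one channel, that each bidder occupies a public closed disk, and that two bidders conflict when their disks meet. Let $\Delta$ be the ratio of the largest radius to the smallest. The geometry of [1] is the case $\Delta=1$. Put $c_\varepsilon=(e^\varepsilon-1)/(2e^\varepsilon-1)$.

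**Theorem 4.** *Assume independent, finitely supported valuations.*

*(a) A polynomial-time, $\varepsilon$-jointly private, strategy-proof auction without rebates earns at least $c_\varepsilon\mathcal{REV}^*/7$ when $\Delta=1$, and at least $c_\varepsilon\mathcal{REV}^*/(25(1+\log_2\Delta))$ in general.*

*(b) For every integer $h\ge2$, there is a market with $n<h^h$ and $\Delta=(2h)^{h-1}$ in which every $\varepsilon$-jointly private, Bayesian strategy-proof auction earns at most $4(1+e^\varepsilon)\mathcal{REV}^*/h$.*

### A. A Polynomial-Time Auction

*Proof of (a).* We partition the bidders into cliques, and color the cliques so that distinct cliques of one color do not conflict.

If all radii equal $d/2$, group the centers by hexagons of side $d/2$. In the standard 7-coloring, distinct hexagons of one color are at distance at least $\sqrt7\,d/2>d$. In general, split the radii into at most $1+\log_2\Delta$ classes of the form $[\rho,2\rho)$. For each class, use squares of side $\rho$ and 25 new colors, given by the two grid coordinates modulo 5.

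For each clique $Q$, greedily maximize $\sum_{i\in Q}R_i(x_i)$ subject to $\sum_{i\in Q}x_i\le1$. By Fact 1, these maxima sum to at least $\mathcal{REV}^*$.

Choose a color uniformly at random, and draw the prices of Fact 1 in its cliques. Put $\lambda=e^\varepsilon-1$. If $k$ bidders of a clique are active, select each of them with probability $\lambda/(1+\lambda k)$, and select nobody otherwise. A winner pays his price.

This is (5) with monotone weights, so privacy and strategy-proofness follow as for COPA. An active bidder has at most one active rival in expectation. By Jensen's inequality, he wins with probability at least $\lambda/(1+2\lambda)=c_\varepsilon$. Averaging over the colors gives both bounds. ∎

### B. The Cost of Unequal Ranges

*Proof of (b).* Take a complete $h$-ary tree with levels $0,\dots,h-1$. Realize it by nested disks, placing $h$ disjoint children of relative radius $1/(2h)$ inside each parent. The feasible sets are the antichains. A bidder at level $\ell$ has valuation $h^{-\ell}$ with probability $1/h$, and zero otherwise. The rewards $r_i$ sum to at most 1 over any antichain.

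Selling at full value to every positive bidder with no positive ancestor shows that
$$\mathcal{REV}^*\ge1-(1-1/h)^h\ge1-1/e.$$

We now bound $H$ using the law $\mu$ of (8). Call a non-root $i\in S$ *isolated* if he is the only member of $S$ in his parent's subtree. The parents of isolated members are distinct and form an antichain. So the isolated members contribute at most $1/h$.

Every other $i\in S$ is the root of a maximal subtree that avoids $S-i$. For a fixed set $U$, the roots of the maximal subtrees avoiding $U$ form an antichain $A(U)$. The expected contribution of the non-isolated members is therefore at most
$$\sum_U\sum_{i\in A(U)}r_i\,\mu(U+i)\le\frac1h\sum_U\mu(U)=\frac1h.$$
Thus $H\le2/h$, and Theorem 1(a) completes the proof. ∎

## VII. Conclusion

For downward-closed markets with known, independent, finitely supported valuations, we have determined the optimal jointly private revenue up to a factor that depends only on $\varepsilon$. An exponential mechanism attains this guarantee once its scores are calibrated to the prior. Measured against the ex-ante revenue, and for fixed $\varepsilon$, the constraints that admit constant-factor private auctions are exactly those that admit constant-factor online contention resolution.

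The results have three limitations. The bounds of Theorem 1 separate when $\varepsilon$ is very small or very large, and Section IV-D shows that closing this gap requires more information than $H$. The general constructions are not efficient. Finally, joint privacy protects what the auction discloses, and it does not hide a winner whose later transmissions can be observed.
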